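# SOLUTION COUNTS AND THE CONSISTENCY OF PERTURBED STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality conditions of a stochastic program built from $\nu$ observations form a system of $n$ inclusions. Let $\nu\ge4n$, and perturb the weights of the observations at random by a relative amount $\sigma\in(0,1]$. We prove that the expected number of solutions in any Borel set is at most $\sigma^{-n}\nu^{18n}$ times the corresponding total for the randomly weighted subsystems that use $4n$ observations. The data must be continuously differentiable (nondegenerate solutions are then counted), or convex-valued and definable, for instance semialgebraic. The subsystems must have finite expected counts. Convexity in the decision variable and bounds on derivatives or degrees are not required. If the observations are i.i.d. and a subsystem has at most $K\ge1$ solutions on average, it follows that the sample mean of any given bounded Borel statistic is accurate, at all solutions simultaneously, to order $\sqrt{(n\log(\nu/\sigma)+\log K)/\nu}$. Without the perturbation no such bound holds. The bound extends, with $K=1$, to least-norm solutions of convex programs, unique solutions of maximal monotone inclusions, and fixed points of contractions.

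**Keywords:** statistical consistency, sample average approximation, generalized equations, nonconvex programs, sample compression, recourse

## 1. Introduction

A decision for the stochastic program

$$\text{minimize } Ef(x):=\int f(x,\xi)\,P(d\xi)\ \text{ over } x\in X=\mathbb R^d \tag{1.1}$$

is usually computed from independent observations $\xi_1,\dots,\xi_\nu$ with law $P$, through the problem

$$\text{minimize } \frac1\nu\sum_{i=1}^\nu w_if(x,\xi_i)\ \text{ over } x\in X, \tag{1.2}$$

with all $w_i=1$. What an algorithm returns is a solution of the optimality conditions

$$0\in\sum_{i=1}^\nu w_iF(x,\xi_i), \tag{1.3}$$

where $F(x,\xi)\subset\mathbb R^n$ is, for example, the set of generalized gradients of $f(\cdot,\xi)$. Equilibrium and fixed point problems lead to the same form. One wants to know whether the cost, feasibility and stationarity observed in the sample at such a solution persist under $P$. Each of these questions compares $E^\nu\varphi(x):=\frac1\nu\sum_i\varphi(x,\xi_i)$ with $E\varphi(x)$ at a point $x$ that depends on the sample. The function $\varphi$ is often discontinuous.

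King and Wets [1] proved that convexity gives consistency of minimizers with almost no further hypotheses, and Artstein and Wets [2] treated nonconvex integrands. These theorems concern cluster points of solutions. Statements about the computed point itself usually come from uniform laws of large numbers, which need Lipschitz constants and bounded domains [3], or a bound on algebraic complexity [4]. Uniform laws can fail in two variables even for convex integrands, both for costs (Feldman [5]) and for subgradients (Tian and Royset [6]). Feasibility is understood for convex programs with a deterministic objective [7]; the bounds in [8] and [9] for a sampled objective depend on the structure or size of the second stage. Closest to the present paper are Areces, Duchi and Sommers [10], [11], who obtain approximately stationary points of convex programs and monotone inclusions by randomization, in [11] by a random linear tilt.

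We show that the role of convexity can be taken over by *a count of the solutions of small problems*. Let the $w_i$ be independent and uniform on $(1,1+\sigma)$, and let $K\ge1$ bound the expected number of solutions of (1.3) when there are only $4n$ observations, with weights uniform on $(0,1)$. Suppose that $F(\cdot,\xi)$ is smooth, with "solution" meaning nondegenerate solution, or that it is convex-valued and definable. Then for $\nu\ge4n$ and any Borel $\varphi$ with values in $[0,1]$, with probability at least $1-\delta$ every solution $x$ of (1.3) satisfies

$$\Big(\sqrt{E^\nu\varphi(x)}-\sqrt{E\varphi(x)}\Big)^2\le\varepsilon:=\frac{50\,n\log(\nu/\sigma)+2\log(K/\delta)}{\nu}. \tag{1.4}$$

In particular $|E^\nu\varphi(x)-E\varphi(x)|\le2\sqrt\varepsilon$, and $E\varphi(x)\le\varepsilon$ whenever $E^\nu\varphi(x)=0$. Taking $\sigma=1/\nu$ costs only a constant factor, but the perturbation cannot be omitted. The constants are not optimized, and no improvement of the rates in [11] is claimed.

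The bound comes from a deterministic comparison between the solutions of a large system and those of its small subsystems. Its proof fixes $x$ and studies the convex cone of weights for which $x$ solves (1.3). Several ingredients have precedents. Small random perturbations are the device of smoothed analysis [12]. The density of a perturbed minimizer is computed from a Jacobian in [13]. The expected number of zeros of Gaussian fewnomial systems is bounded by a reduction to few monomials in [14].

Section 2 contains the geometry of the cone of weights. The main theorems, and examples that show their limits, are in Section 3. Section 4 removes smoothness and definability for convex, monotone and contractive problems, and treats linear programs with random, incomplete recourse.

In statistical language, the solutions of (1.3) are roots of estimating equations. The comparison says that, up to a bounded likelihood ratio, such a root depends on only $4n$ observations. The passage from there to (1.4) follows the familiar arguments for sample compression [15] and max-information [16].

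## 2. Cones of Weights

Throughout, $n\ge1$, $m=4n$, $\nu\ge m$, $0<\sigma\le1$, and

$$S=\{1,\dots,\nu\},\qquad \Omega=(1,1+\sigma)^\nu,\qquad \gamma=\sigma^{-n}\nu^{18n}.$$

For $T\subset S$ we identify $\mathbb R^T$ with the vectors of $\mathbb R^\nu$ that vanish outside $T$. The symbol $\sum_T$ denotes a sum over the subsets with exactly $m$ elements.

Let $R$ be a $k\times\nu$ matrix of rank $k$, with kernel $H$, and put $H_T=H\cap\mathbb R^T$. If the columns indexed by $T$ form a matrix $R_T$ of rank $k$, let $\lambda_T$ be Lebesgue measure on $H_T$ divided by $\det(R_TR_T')^{1/2}$. Otherwise let $\lambda_T=0$. When $J_0\subset T$ indexes $k$ independent columns, the entries $u_{T\setminus J_0}$ are coordinates on $H_T$, and

$$d\lambda_T=|\det R_{J_0}|^{-1}\,du_{T\setminus J_0}. \tag{2.1}$$

We allow $k=0$. Empty determinants equal one, and Lebesgue measure on $\mathbb R^0$ is a unit mass. The first tool is a form of the Kac–Rice formula.

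**Proposition 2.1.** *Let $R(z)$ be a $k\times\nu$ matrix of rank $k$ that is a $C^1$ function of $z$ in an open set $O\subset\mathbb R^k$, with associated measures $\lambda_{T,z}$. Put $p_z(u)=\det D_z(R(z)u)$, a homogeneous polynomial of degree $k$ in $u$. For every Borel function $\Phi\ge0$,*

$$\int_{\mathbb R^T}\sum_{z:\,R(z)u=0}\Phi(z,u)\,du\ \ge\ \int_O\int\Phi(z,u)\,|p_z(u)|\,\lambda_{T,z}(du)\,dz, \tag{2.2}$$

*with equality when $T=S$.*

**Proof.** Partition the set where $R_T(z)$ has rank $k$ into finitely many Borel pieces, on each of which a fixed $R_{J_0}(z)$ with $J_0\subset T$ is invertible. Solving $R(z)u=0$ for $u_{J_0}$ defines a $C^1$ map $(z,u_{T\setminus J_0})\mapsto u$. By implicit differentiation its Jacobian has absolute value $|p_z(u)|/|\det R_{J_0}(z)|$. Apply the area formula [17; 3.2.5] and (2.1) on each piece. When $T=S$ the pieces cover $O$. □

**Proposition 2.2.** *Let $\Delta$ be a bounded convex set with interior in a space of dimension $D\ge1$, let $\lambda$ be a positive multiple of Lebesgue measure, and let $p$ be a polynomial of degree at most $k$. Then*

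$$\lambda(\Delta)\,\sup_\Delta|p|\le2(8D)^k\int_\Delta|p|\,d\lambda.$$

**Proof.** The inequality of Brudnyi and Ganzburg [18] states that $\sup_\Delta|p|\le(4D\lambda(\Delta)/\lambda(A))^k\sup_A|p|$ for every $A\subset\Delta$ of positive measure. Take for $A$ the set where $|p|$ is at most twice its mean, so that $\lambda(A)\ge\lambda(\Delta)/2$. □

For nonempty convex sets $C_1,\dots,C_\nu\subset\mathbb R^n$, define the *cone of weights*

$$L=\Big\{u\in\mathbb R^\nu_+\ \Big|\ 0\in\sum_iu_iC_i\Big\}. \tag{2.3}$$

It is convex because $aC_i+bC_i=(a+b)C_i$ for $a,b\ge0$. Carathéodory's theorem produces sparse points of $L$. We need a sparse face of $L$ that also retains its volume and the size of a given polynomial.

**Lemma 2.3.** *Suppose that $L\subset H=\ker R$. Let $p$ be a homogeneous polynomial of degree $k=\operatorname{rank}R$, and $q$ a polynomial of degree at most $n$. Put*

$$I=\sigma^{-\nu}\int_{L\cap\Omega\cap\{q\ne0\}}|p|\,d\lambda_S,\qquad I_T=\int_{L\cap(0,1)^T\cap\{q\ne0\}}|p|\,d\lambda_T.$$

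*Then $I\le\gamma I_T$ for some $T$ with $|T|=m$.*

**Proof.** We may assume $I>0$. Then $q$ does not vanish identically on $H$, and the convex set $L\cap\Omega$ has interior in $H$. Choose a finite set $V\subset L\cap\Omega$ whose convex hull carries at least half of the integral $I$. In particular $V$ spans $H$.

*Step 1: a linear model.* For each $v\in V$ choose $g_{(i,v)}\in C_i$ with $\sum_iv_ig_{(i,v)}=0$. Write $j=(i,v)$ for the elements of $S\times V$, and put $i(j)=i$. Define

$$N=\Big\{\zeta\in\mathbb R^{S\times V}\ \Big|\ \sum_j\zeta_jg_j=0\Big\},\qquad(\pi\zeta)_i=\sum_v\zeta_{(i,v)}.$$

By convexity of the $C_i$, the map $\pi$ sends the nonnegative part $N_+$ of $N$ into $L$. Each $v\in V$ has a lift $\zeta^v\in N_+$, with entries $v_i$ in the positions $(i,v)$ and zeros elsewhere. The sum of all the lifts is strictly positive, so $N=N_+-N_+$, and hence $\pi N=H$. Every point of $\operatorname{co}V$ has the form $\pi\zeta$ with $\zeta\in N_+$ and $|\zeta|_1\le2\nu$.

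Among the $g_j$ choose a basis $\{g_b\}_{b\in\mathcal B}$ of their span that has maximal volume. Then $|\mathcal B|\le n$. By Cramer's rule, $g_j=\sum_bc_{bj}g_b$ with $|c_{bj}|\le1$. With $e_j$ denoting the unit vectors, put

$$\eta_j=e_j-\sum_bc_{bj}e_b\in N,\qquad d_j=\pi\eta_j\in H\qquad(j\notin\mathcal B).$$

Every $\zeta\in N$ equals $\sum_{j\notin\mathcal B}\zeta_j\eta_j$, so the $d_j$ span $H$. Let $J=i(\mathcal B)$. Then $|J|\le n$, and $d_j$ is supported in $J\cup\{i(j)\}$.

*Step 2: a sparse anchor.* Add the lifts $\zeta^v$ of the at most $n$ points $v$ that occur in $\mathcal B$. The result lies in $N_+$, has entries at least $1$ on $\mathcal B$, and has $\ell_1$-norm at most $2n\nu$. Keep its entries on $\mathcal B$ fixed, and minimize the sum of the other entries over $N_+$. This linear program has $n$ equality constraints, so a basic optimal solution has at most $n$ nonzero entries outside $\mathcal B$. Call the resulting vector $a$.

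Since $a_b\ge1\ge|c_{bj}|$, we have $a+\eta_j\in N_+$. The points

$$y_0=\pi a,\qquad y_j=y_0+d_j\quad(j\notin\mathcal B)$$

therefore belong to $L$, and their entries are at most $2n\nu+n+1\le3n\nu$. The support of $y_0$ contains $J$ and has at most $2n$ elements. The support of $y_j$ adds at most the index $i(j)$.

*Step 3: the polynomial.* Let $w^*=\pi\zeta$ maximize $|p|$ on $\operatorname{co}V$, with $\zeta$ as in Step 1. Then

$$w^*=y_0+\sum_{j\notin\mathcal B}(\zeta_j-a_j)(y_j-y_0).$$

This is a linear combination of the points $y$ whose coefficients have absolute sum at most $1+2(2\nu+2n\nu)\le9n\nu$. Suppose $k\ge1$, and let $\tilde p$ be the symmetric $k$-linear form of $p$. Expanding $\tilde p(w^*,\dots,w^*)$, we find points $y^1,\dots,y^k$ among the $y$ with $|p(w^*)|\le(9n\nu)^k|\tilde p(y^1,\dots,y^k)|$. Now use the polarization identity

$$k!\,\tilde p(y^1,\dots,y^k)=\sum_{A\subset\{1,\dots,k\}}(-1)^{k-|A|}\,p\Big(\sum_{l\in A}y^l\Big)$$

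and the bound $2^kk^k/k!\le(2e)^k$. They give a point $u^*$, an average of at most $k$ of the $y$, such that

$$|p(w^*)|\le(50n\nu)^k|p(u^*)|. \tag{2.4}$$

If $k=0$, then (2.4) holds with $u^*=y_0$.

*Step 4: the volume.* For each $i\notin J$, let $d^i$ be one of the $d_j$ with $i(j)=i$. Its $i$-th entry is $1$. Define $\Theta:H\to H_J$ by

$$\Theta u=u-\sum_{i\notin J}u_id^i.$$

For $T\supset J$, the map $u\mapsto(\Theta u,u_{T\setminus J})$ is a linear isomorphism of $H_T$ onto $H_J\times\mathbb R^{T\setminus J}$. Taking $T=S$ shows that $s:=\dim H_J=|J|-k$. Thus $R_J$ has rank $k$, and $s+k\le n$. By (2.1) with $J_0\subset J$, the isomorphism carries $\lambda_T$ to the product of $\lambda_J$ and Lebesgue measure.

The vectors $\Theta d_j$ span $H_J$. Choose $j_1,\dots,j_s$ so that the parallelepiped on $\Theta d_{j_1},\dots,\Theta d_{j_s}$ has maximal $\lambda_J$-volume, and call this volume $\beta$. In this basis every $\Theta d_j$ has coordinates in $[-1,1]$. Hence the points of $\Theta(\operatorname{co}V)$ have coordinates in $[-2\nu,2\nu]$, and

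$$\lambda_S(\operatorname{co}V)\le(4\nu)^s\beta\,\sigma^{\nu-|J|}.$$

Together with (2.4) this yields

$$I\le2\sigma^{-n}(50n\nu)^n\,\beta\,|p(u^*)|. \tag{2.5}$$

*Step 5: the choice of $T$.* Write $q|_H$ in the coordinates $(\Theta u,u_{S\setminus J})$, and pick a monomial with nonzero coefficient. It involves at most $n$ indices outside $J$. Let $T$ contain these indices, the supports of $y_0$ and $u^*$, and $i(j_1),\dots,i(j_s)$. These are at most $n+2n+k+s\le m$ indices, and we add arbitrary ones to reach $m$.

Neither $q$ nor any coordinate $u_i$, $i\in T$, vanishes identically on $H_T$; for the coordinates, look at $y_0$ and the $d^i$. So $I_T$ is the integral of $|p|$ over $L\cap[0,1]^T$.

The convex set $\Delta=L\cap[0,3n\nu]^T$ lies in $H_T$, which has dimension $m-k$. It contains $u^*$. It also contains the simplex with vertices $y_0$, the $y_0+d^i$ for $i\in T\setminus J$, and $y_{j_1},\dots,y_{j_s}$. In the coordinates of Step 4 the edge matrix of this simplex is block triangular, so its volume is $\beta/(m-k)!$. Proposition 2.2 and homogeneity give

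$$\beta|p(u^*)|\le2(m-k)!\,(8m)^k\int_\Delta|p|\,d\lambda_T\le2\cdot8^n\,m^m(3n\nu)^m\,I_T.$$

Substituting in (2.5), and using $n\le\nu/4$ and $\nu\ge4$, we conclude that

$$I\le4\sigma^{-n}(400n\nu)^n(12n^2\nu)^{4n}I_T\le\sigma^{-n}(127\nu^{14})^nI_T\le\gamma I_T.\qquad\square$$

## 3. Counting and Consistency

We begin with fixed multifunctions $F_1,\dots,F_\nu$ from $X=\mathbb R^d$ to $\mathbb R^n$, all of one of the following two kinds.

(3.1) *Smooth:* $d=n$, and the multifunction is single-valued and $C^1$ on an open set, and empty elsewhere.

(3.2) *Tame:* the values are convex, and the graph is definable in a fixed o-minimal structure on the real field.

In (3.2) the values may be empty, unbounded or not closed. The reader may think of semialgebraic graphs, of arbitrary complexity. The facts we use about definable sets are in [19]: definable choice, $C^1$ cell decomposition, and the elementary properties of dimension.

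For $u\in(0,\infty)^T$, let $Z_T(u)$ be the set of $x$ such that $0\in\sum_{i\in T}u_iF_i(x)$. In the smooth case we keep only the *nondegenerate* points, those at which $\sum_{i\in T}u_iDF_i(x)$ is invertible. From now on "solution" has this meaning. The expected numbers of solutions in a Borel set $B$ are

$$\mu(B)=\sigma^{-\nu}\int_\Omega\#(Z_S(w)\cap B)\,dw,\qquad\mu_T(B)=\int_{(0,1)^T}\#(Z_T(u)\cap B)\,du. \tag{3.3}$$

Here and below the set on which a count is at least a given integer is analytic, so counts are measurable for the completed measures.

Let $X_0$ be the set where all the $F_i$ are nonempty. For $x\in X_0$, let $L(x)$ be the cone (2.3) formed from the sets $F_i(x)$.

**Definition 3.1.** A *chart* consists of an open set $O\subset\mathbb R^k$, a continuous injection $\chi:O\to X_0$, and a $C^1$ field $R(z)$ of $k\times\nu$ matrices of rank $k$, such that $L(\chi(z))\subset\ker R(z)$ for all $z\in O$. Its *image* is the Borel set $\chi(O)$.

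**Lemma 3.2.** *If a Borel set $B$ lies in the image of a chart, then $\mu(B)\le\gamma\sum_T\mu_T(B)$.*

**Proof.** Put $q_z(u)=\det\sum_iu_iDF_i(\chi(z))$ in the smooth case, and $q_z=1$ in the tame case. Let $I(z)$ and $I_T(z)$ be the integrals of Lemma 2.3 for $L(\chi(z))$, $R(z)$, $p_z$ and $q_z$. For $u\in(0,\infty)^T$, the point $\chi(z)$ belongs to $Z_T(u)$ exactly when $u\in L(\chi(z))$ and $q_z(u)\ne0$, and in that case $R(z)u=0$. Since $\chi$ is injective, Proposition 2.1 gives

$$\mu(B)=\int_{\chi^{-1}(B)}I(z)\,dz,\qquad\mu_T(B)\ge\int_{\chi^{-1}(B)}I_T(z)\,dz. \tag{3.4}$$

By Lemma 2.3, $I(z)\le\gamma\sum_TI_T(z)$ for every $z$. □

**Lemma 3.3.** *Suppose that $\sum_T\mu_T(X)<\infty$. Then there are countably many charts whose images together contain $Z_S(w)$ for almost every $w\in\Omega$.*

**Proof.** *Smooth case.* Let $G(x)$ be the matrix with columns $F_i(x)$. Let $Y_k$ be the set of points that are solutions for some $w\in\Omega$ and at which $G$ has rank $k$. Fix $x_0\in Y_k$, a solution for $w^0$. Choose $J_0\subset S$ with $|J_0|=k$ and a $k\times n$ matrix $\Lambda$ such that $\Lambda G_{J_0}(x_0)$ is invertible.

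By nondegeneracy and the implicit function theorem, the equation

$$G(x)w^0=G_{J_0}(x)z$$

has, for $z$ near $0$, a unique solution $x=\chi(z)$ near $x_0$, and $\chi$ is $C^1$. It is injective because the columns of $G_{J_0}(x)$ are independent. With $R(z)=\Lambda G(\chi(z))$ and a small enough domain, we have a chart.

If $x\in Y_k$ is close to $x_0$, then $G(x)w^0$ is a small vector in the span of the columns of $G_{J_0}(x)$, so $x$ lies in the image. The image thus contains a relative neighborhood of $x_0$ in $Y_k$. Countably many such neighborhoods cover each $Y_k$.

*Tame case.* We show, by induction on its dimension, that for each definable set $M\subset X_0$ finitely many charts contain $Z_S(w)\cap M$ for almost every $w\in\Omega$. The empty set starts the induction.

The subspace $L(x)-L(x)$ depends definably on $x$. After a finite decomposition we may assume that $M=\chi(O)$, where $O\subset\mathbb R^l$ is open and $\chi$ is a definable $C^1$ diffeomorphism. We may also assume that $\operatorname{span}L(\chi(z))=\ker R(z)$, where $R$ is a definable $C^1$ field of $k\times\nu$ matrices of rank $k$. If $l=k$, this is a chart.

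Suppose $l\ne k$. Let $O'$ be the definable set of those $z$ for which $D_z(R(z)w)$ has rank $k$ for some $w\in L(\chi(z))\cap\Omega$. The projection of the manifold $\{(z,w)\mid R(z)w=0\}$ to $w$ is a submersion exactly where this rank is $k$. Its critical values form a null set. Otherwise they would have interior, and definable choice would give a local $C^1$ section consisting of critical points, which the chain rule forbids. So for almost every $w\in\Omega$ there is no solution in $\chi(O\setminus O')$.

If $O'$ has no interior, the induction hypothesis applies to $\chi(O')$. Suppose instead that it has interior. Then $l>k$. There are an open box in $O'$ and a fixed choice of $k$ coordinates of $z$ such that, at each point of the box, the corresponding minor is nonzero for some $w\in L(\chi(z))\cap\Omega$. Freezing the other $l-k$ coordinates produces uncountably many charts with disjoint images.

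In each of these charts, $L(\chi(z))\cap\Omega$ has interior in $\ker R(z)$, and $p_z$ does not vanish identically there. Hence $I(z)>0$ for all $z$. By (3.4) and Lemma 3.2, the finite measure $\sum_T\mu_T$ charges each of uncountably many disjoint sets. This is impossible. □

We can now state the two main theorems.

**Theorem 3.4.** *Let $F_1,\dots,F_\nu$ be all smooth or all tame, with values in $\mathbb R^n$. Let $\nu\ge4n$ and $0<\sigma\le1$, and suppose that $\mu_T(X)$ is finite whenever $|T|=4n$. Then, for every Borel set $B\subset X$,*

$$\mu(B)\le\sigma^{-n}\nu^{18n}\sum_{|T|=4n}\mu_T(B). \tag{3.5}$$

**Proof.** By Lemma 3.3, $B$ is the disjoint union of a $\mu$-null set and countably many Borel sets, each contained in the image of a chart. Apply Lemma 3.2 and add. □

From here on $\Xi$ is a Polish space with a Borel probability measure $P$. The observations $\xi_i$ are independent with law $P$, and $w$ is uniform on $\Omega$ and independent of them.

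**Theorem 3.5.** *Let $\nu\ge4n$ and $0<\sigma\le1$. Let $F:X\times\Xi\rightrightarrows\mathbb R^n$ have a Borel graph, and assume:*

(3.6) *the multifunctions $F(\cdot,\xi)$ are all smooth or all tame;*

(3.7) *the system (1.3) with $4n$ observations and independent weights uniform on $(0,1)$ has at most $K$ solutions in expectation, where $1\le K<\infty$.*

*Then for every Borel $\varphi:X\times\Xi\to[0,1]$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ all solutions of (1.3) satisfy (1.4). In the smooth case both (3.7) and the conclusion refer to nondegenerate solutions.*

**Proof.** Write $\boldsymbol\xi=(\xi_1,\dots,\xi_\nu)$ and $F_i=F(\cdot,\xi_i)$. For a Borel set $D\subset X\times\Xi^\nu$, let $\Pi_T(D)$ be the expected number of $x\in Z_T(u)$ with $(x,\boldsymbol\xi)\in D$, where $u$ is uniform on $(0,1)^T$ and independent of the sample. This is a measure of mass at most $K$. Since $Z_T(u)$ does not involve the observations outside $T$,

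$$\Pi_T\text{ is the product of a measure on }X\times\Xi^T\text{ with }P^{\otimes(S\setminus T)}. \tag{3.8}$$

By (3.7), Theorem 3.4 applies to almost every sample. Applying it to the sections of $D$ and integrating gives

$$\Pr\{(x,\boldsymbol\xi)\in D\text{ for some solution }x\}\le\gamma\sum_T\Pi_T(D). \tag{3.9}$$

Put $\tau=\log(\gamma\nu^mK/\delta)$, and let $D$ be the set where

$$\sqrt\nu\,\Big|\sqrt{E^\nu\varphi(x)}-\sqrt{E\varphi(x)}\Big|>\sqrt m+\sqrt\tau.$$

It is empty if $\nu=m$, so let $\nu>m$. Denote by $\varphi_T(x)$ the mean of $\varphi(x,\xi_i)$ over $i\notin T$. Both of the numbers

$$\sqrt{\nu E^\nu\varphi}-\sqrt{(\nu-m)\varphi_T},\qquad\sqrt{\nu E\varphi}-\sqrt{(\nu-m)E\varphi}$$

lie in $[0,\sqrt m]$. On $D$ we therefore have $(\nu-m)(\sqrt{\varphi_T}-\sqrt{E\varphi})^2>\tau$.

For fixed $x$ this last event has probability at most $2e^{-\tau}$. Indeed, for $r$ independent variables in $[0,1]$ with mean $b$, Hoeffding's inequality [20; Theorem 1] bounds the tail of their average beyond $a$ by $e^{-r\,\mathrm{kl}(a,b)}$. Here $\mathrm{kl}$ is the relative entropy of Bernoulli laws, and $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

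By (3.8), $\Pi_T(D)\le2Ke^{-\tau}$. As $2\binom\nu m\le\nu^m$, the right side of (3.9) is at most $\delta$. Outside $D$, the left side of (1.4) is at most $(2m+2\tau)/\nu$, and

$$2m+2\tau=8n+44n\log\nu+2n\log(1/\sigma)+2\log(K/\delta)\le\nu\varepsilon.\qquad\square$$

With $\sigma=1/\nu$ and $\delta=\nu^{-2}$, the Borel–Cantelli lemma shows that $E^\nu\varphi-E\varphi$ is almost surely $O(\sqrt{\log\nu/\nu})$, uniformly over the solutions. For nonconvex programs we obtain the following.

**Corollary 3.6.** *Let $f$ be Borel, and let each $f(\cdot,\xi)$ be locally Lipschitz and definable on $\mathbb R^n$. Suppose that its Clarke subdifferential $F=\partial f$ satisfies (3.7).*

*(a) If $0\le f\le1$, then with probability at least $1-2\delta$ every minimizer $x$ of (1.2) satisfies $Ef(x)\le\inf Ef+4\sqrt\varepsilon+\sigma$.*

*(b) If each $f(\cdot,\xi)$ is 1-Lipschitz, then with probability at least $1-\delta$ every solution $x$ of (1.3) satisfies $\operatorname{dist}\big(0,\int\partial f(x,\xi)P(d\xi)\big)\le4\sqrt\varepsilon+\sigma$.*

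**Proof.** The multifunction $F$ has a Borel graph, and each $F(\cdot,\xi)$ is tame.

(a) Minimizers of (1.2) solve (1.3), by the sum rule. Fix $y$ with $Ef(y)\le\inf Ef+\sqrt\varepsilon$. By Hoeffding's inequality, $E^\nu f(y)\le Ef(y)+\sqrt\varepsilon$ with probability at least $1-\delta$. Any minimizer $x$ has $E^\nu f(x)\le E^\nu f(y)+\sigma$. Now apply Theorem 3.5 with $\varphi=f$.

(b) Let $y(x)$ be the point of least norm in the compact convex set $\int F(x,\xi)P(d\xi)$. Put $e(x)=y(x)/|y(x)|$, with $e(x)=0$ if $y(x)=0$. The function

$$\psi(x,\xi)=\min\{\langle e(x),v\rangle\mid v\in F(x,\xi)\}$$

is Borel with values in $[-1,1]$. Support functions commute with integration, so $E\psi(x)=|y(x)|$. At a solution, $\sum_iw_i\psi(x,\xi_i)\le0$, whence $E^\nu\psi(x)\le\sigma$. Apply Theorem 3.5 with $\varphi=(1+\psi)/2$. □

**Remark 3.7.** At the price of a larger $n$, saddle points need not be counted. Let $f$ be Borel, with $f(\cdot,\xi)$ definable and $C^2$ on $\mathbb R^d$, and let $\mathcal P$ be the open cone of positive definite matrices. The multifunction

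$$F=\{\nabla f\}\times(\nabla^2f-\mathcal P)$$

is tame, with $n=d(d+3)/2$. The solutions of (1.3) are exactly the local minimizers of (1.2) with positive definite Hessian. So (1.4) holds at all of these, with $K$ counting only such minimizers in the problems with $4n$ observations.

**Remark 3.8.** Theorem 3.4 also limits the number of solutions. Let $F$ be smooth in $x$ and definable jointly in $x$ and a finite-dimensional parameter $\xi$. By uniform finiteness [19], some constant $K$ bounds the number of nondegenerate zeros of all combinations of $4n$ terms. For *arbitrary* $\xi_1,\dots,\xi_\nu$, the expected number of nondegenerate solutions of (1.3) is then at most $K\sigma^{-n}\nu^{22n}$. This applies to the critical points of a mixture of $\nu$ Gaussian densities in $\mathbb R^n$, and to the equilibria of $\nu$ point charges, once the proportions or charges are perturbed. The worst-case bounds for these problems in [21] and [22] grow at least exponentially in $\nu$.

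**Remark 3.9.** Three examples show what cannot be removed from Theorem 3.5.

(i) *The perturbation.* We use extreme points of a disc, an idea taken from [5] and [6]. Let $P$ be uniform on $\{1,\dots,2\nu\}$, and put $a_j=(1,(\nu+1)^j)$. For each possible sample $\mathbf s$, let $z_{\mathbf s}$ be the unit vector in the direction of $\sum_ia_{s_i}$. Expansion in base $\nu+1$ shows that $z_{\mathbf s}$ determines which values occur in $\mathbf s$.

Let $C_j$ be the convex hull of $0$ and those $z_{\mathbf s}$ for which $j$ occurs in $\mathbf s$. Then $z_{\mathbf s}\in C_j$ if and only if $j$ occurs in $\mathbf s$. Let $f(x,j)$ equal $\frac12|x-a_j|^2$ on $C_j$ and $+\infty$ elsewhere, and put $F=\partial f$. This is tame with $n=2$, and $K=1$ by strong convexity. With equal weights the solution is $z_{\mathbf s}$, since this point is feasible and is the minimizer over the whole unit disc. For the indicator $\varphi$ of $\{x\notin C_j\}$ we get $E^\nu\varphi=0$ and $E\varphi\ge1/2$ for every sample.

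(ii) *The term $\log K$.* Let $F=\{0\}$ at $K\ge2$ fixed points, and let $F$ be empty elsewhere. Let the values of $\varphi$ at these points be independent Bernoulli variables with mean $t=(\log K)/(2\nu)\le1/2$. Since $(1-t)^\nu\ge1/K$, with probability at least $1-1/e$ some solution has $E^\nu\varphi=0$ and $E\varphi=t$.

(iii) *The term $n\log\nu$.* Let $\xi$ be uniform on $[0,1)^n$. Let $F(x,\xi)$ be the product set whose $l$-th factor is $\mathbb R$ if $x^l=\xi^l$, and $\{1\}$ otherwise. The solutions are the points each of whose coordinates occurs in the sample, so $K=(4n)^n$. Put $t=(\log\nu)/(2\nu)$, and let $\varphi=1$ if $\xi^l\in(x^l,x^l+t)$ modulo $1$ for some $l$, and $\varphi=0$ otherwise. The largest gap between $\nu$ uniform points is asymptotic in probability to $(\log\nu)/\nu$. Hence, for fixed $n$ and with probability tending to one, some solution has $E^\nu\varphi=0$ and $E\varphi=1-(1-t)^n\sim n(\log\nu)/(2\nu)$.

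These examples do not show that the logarithm of $\nu$ is needed when $K=1$ and $\sigma$ is fixed.

## 4. Application to Convex, Monotone and Recourse Problems

Inequality (3.9) compares measures, and so it survives weak limits even though $\varphi$ is merely Borel. This lets us dispense with (3.6) and (3.7) for problems that can be approximated by uniquely solvable smooth equations. In this section $X=\mathbb R^n$.

**Theorem 4.1.** *Let $\nu\ge4n$ and $0<\sigma\le1$, and let $x^\nu$ be given in one of the following ways.*

*(a) $f:X\times\Xi\to\mathbb R\cup\{+\infty\}$ is a random lower semicontinuous convex function, and $x^\nu$ is the minimizer of (1.2) of least norm. It is defined when the minimum is finite and attained.*

*(b) $F$ has a Borel graph, each $F(\cdot,\xi)$ is maximal monotone, and $x^\nu$ is the solution of (1.3). It is defined when there is exactly one.*

*(c) $G:X\times\Xi\to X$ is Borel, each $G(\cdot,\xi)$ is a strict contraction for one fixed norm, and $x^\nu$ is the fixed point of $\sum_iw_iG(\cdot,\xi_i)/\sum_iw_i$.*

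*Then for every Borel $\varphi:X\times\Xi\to[0,1]$ and every $\delta\in(0,1)$, the probability that $x^\nu$ is defined and violates (1.4) with $K=1$ is at most $\delta$.*

**Proof.** Let $\bar X$ be the one-point compactification of $X$. Call a random vector $y$, defined on some event, *compressible* if

$$\Pr\{y\text{ is defined and }(y,\boldsymbol\xi)\in D\}\le\gamma\sum_T\Pi_T(D)\quad\text{for all Borel }D, \tag{4.1}$$

where the $\Pi_T$ are probability measures on $\bar X\times\Xi^\nu$ with marginal $P^{\otimes\nu}$ and with the product form (3.8). The argument that follows (3.9) uses nothing more, so it suffices to show that $x^\nu$ is compressible.

First we check that compressibility passes to limits. Suppose that the $y_l$ are compressible and that, almost surely on the event where $y$ is defined, they are defined and converge to $y$. Their measures $\Pi_T^l$ are tight, because $\bar X$ is compact and the other marginal is fixed. Along a subsequence they converge weakly for every $T$, and the limits retain the marginal and the product form. Fatou's lemma gives the integrated form of (4.1) for all bounded continuous nonnegative functions. This implies (4.1).

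Next let $g$ be Borel, with each $g(\cdot,\xi)$ Lipschitz. Suppose that these maps are all strongly monotone, or all of the form $x-G(x,\xi)$ with $G$ as in (c). Convolution with a mollifier preserves either property. Every positive combination of the mollified maps has exactly one zero, and that zero is nondegenerate. By (3.9), the zero of the full mollified system is compressible.

As the mollifier shrinks, the maps converge uniformly. Their zeros converge too, because $\sum_iw_ig(\cdot,\xi_i)$ has a Lipschitz inverse. So the zero of this last map is compressible. This proves (c).

For (b), take $g(x,\xi)=F_t(x,\xi)+tx$, where $F_t$ is the Yosida regularization with parameter $t>0$. Let $x_t$ be the zero of the weighted sum, and put $b_i=F_t(x_t,\xi_i)$. Then

$$b_i\in F(x_t-tb_i,\xi_i),\qquad\sum_iw_i(b_i+tx_t)=0.$$

When $x^\nu$ is defined, choose $a_i\in F(x^\nu,\xi_i)$ with $\sum_iw_ia_i=0$. Monotonicity gives

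$$0\le\sum_iw_i\langle b_i-a_i,\,x_t-tb_i-x^\nu\rangle=-t\sum_iw_i\big(\langle x_t,x_t-x^\nu\rangle+\langle b_i,b_i-a_i\rangle\big).$$

Hence $\sum_iw_i(|x_t|^2+|b_i|^2)\le\sum_iw_i(|x^\nu|^2+|a_i|^2)$. The graphs are closed, so every cluster point of $x_t$ as $t\downarrow0$ solves (1.3). Therefore $x_t\to x^\nu$.

For (a), replace $f(\cdot,\xi)$ by $0$ whenever it is identically $+\infty$. This does not alter $x^\nu$ where it was defined. Take $g=\nabla e_tf+rx$, where $e_tf$ is the Moreau envelope and $r>0$. The zero of the weighted sum minimizes

$$\sum_iw_i\big(e_tf(x,\xi_i)+\tfrac r2|x|^2\big).$$

As $t\downarrow0$ these coercive functions increase, and hence epi-converge, to the same expression with $f$ in place of $e_tf$. When $x^\nu$ is defined the limit is proper, so their minimizers converge to its unique minimizer $x_r$ [23; 1.25, 7.4, 7.33]. Comparison with $x^\nu$ shows that $|x_r|\le|x^\nu|$ and that the cluster points of $x_r$ as $r\downarrow0$ minimize (1.2). Thus $x_r\to x^\nu$, and two passages to the limit complete the proof. □

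Finally, consider the two-stage stochastic linear program

$$\text{minimize } c'x+c_0'z+\int Q(x,z,\xi)\,P(d\xi)\quad\text{subject to } Ax+A_0z=b,\ \ x\in\mathbb R^n_+,\ \ z\in\mathcal Z, \tag{4.2}$$

where $\mathcal Z$ is a nonempty finite set of discrete first-stage decisions and

$$Q(x,z,\xi)=\inf\{q'y\mid Wy=h-Mx-M_0z,\ y\ge0\}. \tag{4.3}$$

All of $\xi=(q,W,M,M_0,h)$ may be random. The consistency theorem for recourse problems in [1] assumes fixed recourse, relatively complete recourse and a covariance condition. Without relatively complete recourse, the first question about a computed decision is how often it leaves the second stage infeasible.

**Theorem 4.2.** *Suppose that $Q>-\infty$, $\nu\ge4n$ and $0<\sigma\le1$, and let $\delta\in(0,1)$. Form the perturbed sample problem (1.2) from the essential integrand of (4.2). With probability at least $1-\delta$, every optimal solution $(x,z)$ of finite value in which $x$ has least norm for the given $z$ satisfies*

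$$P\{\xi\mid Q(x,z,\xi)=+\infty\}\le\frac{50\,n\log(\nu/\sigma)+2\log(|\mathcal Z|/\delta)}{\nu}. \tag{4.4}$$

**Proof.** For fixed $z$, the essential integrand is $c'x+c_0'z+Q(x,z,\xi)$ where the first-stage constraints hold, and $+\infty$ elsewhere. Its epigraph is a polyhedron that depends measurably on $\xi$, so Theorem 4.1(a) applies. Let $\varphi$ be the indicator of $\{Q=+\infty\}$. It vanishes on the sample at any solution of finite value. Use the confidence parameter $\delta/|\mathcal Z|$ and add the failure probabilities over $z$. □

The size of the second stage does not appear in (4.4). For equal weights, the sample size in [9] grows with the product of the numbers of first-stage and second-stage variables, although the experiments there suggest that the second factor may be unnecessary. Some dependence on the second stage is unavoidable with equal weights. To see this, replace the quadratic cost in Remark 3.9(i) by $-\langle a_j,x\rangle$. The result is a linear program with random recourse and two first-stage variables, whose unique sample solution is still $z_{\mathbf s}$. Theorem 4.2 shows that a random change of the weights by one part in $\nu$ removes this dependence.
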